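# Nodal Pricing When Prosumers Watch Their Prices: a Randomized Tariff and the Limits of Real-Time Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal-cost nodal pricing can coordinate distributed energy resources without communication, but its potential-game analysis assumes that prosumers never react to their past nodal prices. We remove this assumption. Marginal-cost pricing can then waste almost all of the surplus at equilibrium, even in arbitrarily large markets. We propose a tariff that ranks the $n$ prosumers at random and prices each from the meters ranked ahead of it. For smooth convex network costs and arbitrary locally controlled devices, every Nash equilibrium has expected welfare within $(2\ln n+4)\Delta$ of the best local policies, provided no prosumer is told the order behind it. Here $\Delta$ sums the second-order costs that the prosumers could cause individually. On feeders with quadratic cost and a substantial shared trunk, we prove a matching lower bound for patient prosumers. Every memoryless, device-blind tariff drawn from a finite lottery can lose order $\Delta\log n$, and every deterministic one can lose order $n\Delta$. These lower bounds require either that each price be strictly increasing in the other loads it depends on, or that prosumers can audit the meters that directly or indirectly affect their prices.

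## I. INTRODUCTION

### A. Price Feedback in Distribution Networks

A distribution system operator (DSO) can read its customers' meters but knows little about their devices. Brock, Li, Lavaei, and Sojoudi [1] proposed coordinating distributed energy resources (DERs) with this information alone, by charging each prosumer the current marginal cost at its node. They proved that the resulting market is a Markov potential game and found a nearly optimal equilibrium on a test feeder. They left open a rigorous bound on the price of anarchy.

The policies in [1] depend on local states and the wholesale price, but not on the nodal price. Yet a prosumer learns its nodal price whenever it is billed, and that price reflects its neighbors' actions. Once policies use it, the sufficient conditions of [1] fail and prosumers can punish one another. Simulations suggest that this matters: access to past prices amplifies strategic distortions in local trading [2], and tacit collusion among learning bidders is under active study [3].

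Existing guarantees do not settle the issue. The storage bounds of [4] concern batteries that do not react to one another. The efficiency theorem of [5] concerns oblivious equilibria of a continuum model. Anti-folk theorems [6], [7] limit punishments in large games, but need noisy signals and weaken as the discount factor approaches one.

We ask how efficient the *worst* equilibrium of a real-time tariff can be when prosumers see their prices. The table gives the worst-case welfare loss relative to the best local policies. The quantity $\Delta$ is defined in (2).

| Prosumers see prices | Tariff | Loss |
|---|---|---|
| No | Marginal cost [1] | at most $4\Delta$ |
| Yes | Best deterministic tariff | $\Theta(n\Delta)$ |
| Yes | Best randomized tariff | $\Theta(\Delta\log n)$ |

The upper bounds hold on every network with a smooth convex cost, for every discount factor. The lower bounds hold on coupled feeders (Definition 4), where the full-load network cost has order $n\Delta$. They concern patient prosumers and memoryless tariffs that are monotone or auditable (Section II). In that setting, no deterministic nodal tariff improves the worst case of network-blind pricing by more than a constant factor. A single lottery reduces the loss to a fraction $\Theta(\log n/n)$ of the full-load network cost.

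### B. Notation

The prosumers are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Prosumer $i$ has real and reactive load $x_i=(p_i,q_i)$, and $x\in\mathbb R^{2n}$ collects all loads. The map $E_i$ places a vector of $\mathbb R^2$ in the coordinates of prosumer $i$, and $\nabla_i$ is the gradient in those coordinates. We write $H_k=\sum_{j\le k}1/j$ and $a_+=\max\{a,0\}$. For a process $Z$ and discount factor $\gamma\in(0,1)$,
$$\mathbb E_\gamma[Z]:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[Z^t].$$

## II. MODEL

All exogenous randomness is collected in $\omega$, including wholesale prices, demand, device noise, and private random seeds. Its law is arbitrary.

### A. Grid Model

At time $t$ the DSO incurs a cost $C^t(x^t)$. The function $C^t:\mathbb R^{2n}\to\mathbb R$ may depend on $\omega$ and is known to the DSO at time $t$. We assume that it is convex and differentiable, and that
$$C^t(z+h)\le C^t(z)+\nabla C^t(z)\cdot h+\|h\|^2,\qquad \|h\|^2:=h^TL^th, \tag{1}$$
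for all $z,h$ and some positive semidefinite $L^t(\omega)$.

The loss and voltage cost of [1] satisfies these assumptions whenever the wholesale price is nonnegative. One may add a convex quadratic term for the feeder's effect on the wholesale price, or squared penalties for exceeding line limits.

### B. Prosumer Model

At time $t$, prosumer $i$ receives a local observation, chooses an action, draws a load $x_i^t$, and obtains a utility $u_i^t$. Its observations, loads, and utilities are measurable functions of $\omega$ and its own actions so far. Devices may be discrete, nonconvex, non-Markovian, or partially observed.

Let $\delta_i^t(\omega)$ bound $\|E_ix_i^t\|^2$ over all action sequences, and define
$$\Delta:=\mathbb E_\gamma\Big[\sum_i\delta_i\Big]. \tag{2}$$
We assume that $\delta_i^t$, $|u_i^t|$, $|C^t(0)|$, and $|\nabla_iC^t(0)\cdot x_i^t|$ are dominated, uniformly over actions, by a process with finite discounted mean.

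For example, on a *single-bus feeder* all prosumers sit behind one line. With no reactive load,
$$C=c\sum_ip_i+r\Big(\sum_ip_i\Big)^2,\qquad r>0.$$
If $|p_i|\le b$, then $\Delta=rnb^2$, while losses at full load cost $rn^2b^2$.

### C. Pricing Mechanisms

**Definition 1 (Real-Time Tariff).** A *price rule* assigns each prosumer a price $\pi_i(x)\in\mathbb R^2$ that depends only on the current meter readings and the current cost function. Prosumer $i$ pays $\pi_i(x)\cdot x_i$. A *tariff* is a finite lottery over price rules, drawn once and independently of $\omega$. It may depend on the network, but not on the devices or on $\gamma$. It is *deterministic* if it has only one rule.

The marginal-cost tariff of [1] is $\pi_i(x)=\nabla_iC(x)$. Network-blind pricing is $\pi_i=\nabla_iC(0)$.

Given a rule, draw an edge $j\to i$ when $j\ne i$ and $\pi_i$ depends on $x_j$. The *ancestors* of $i$ are the other prosumers with a directed path to $i$. After the draw, each prosumer is told the price functions of itself and its ancestors, and nothing else.

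A tariff is *monotone* if every rule has the following property at nonnegative real loads and zero reactive loads: for all $j\ne i$, the real price of $i$ is either independent of $p_j$ or strictly increasing in $p_j$.

### D. Policies

Actions within a period are simultaneous. We consider three information structures.

1. A *local* policy uses the prosumer's own observation history. The policies of [1] are local.
2. Under *price feedback*, a policy may also use the disclosed price functions and the prosumer's own past prices.
3. Under *audit feedback*, it may additionally use the past meter readings of its ancestors.

**Definition 2 (Equilibrium).** A policy profile is an $\varepsilon$-*equilibrium* if no prosumer can raise $\mathbb E_\gamma[u_i-\pi_i\cdot x_i]$ by more than $\varepsilon$ by changing its policy. An *equilibrium* is a $0$-equilibrium.

Welfare is $W=\mathbb E_\gamma[\sum_iu_i-C(x)]$, where expectations include the lottery. Let $W^{\rm loc}$ be the supremum of $W$ over local policies. This is the social optimum of [1] without a restriction to parametric policies.

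## III. EFFICIENCY UNDER PRICE FEEDBACK

The efficiency of marginal-cost pricing depends on prosumers ignoring their prices.

**Proposition 1.** *Consider the marginal-cost tariff.*

1. *With local policies, every equilibrium satisfies $W\ge W^{\rm loc}-4\Delta$.*
2. *Suppose $m\ge2$ divides $n$ and $\gamma^m\ge1/2$. On a single-bus feeder with price feedback, there are identical on/off devices with $W^{\rm loc}>0$ and an equilibrium with $W=(2/m-1/m^2)W^{\rm loc}$.*

*Proof:* See appendix.

The first part is a smoothness argument in the sense of [8], and the second uses trigger strategies [9]. At the value $\gamma=0.99$ used in [1], one may take $m=68$. More than 97% of the surplus is then lost, for arbitrarily large $n$.

The threats in this example travel around cycles of the dependency graph. The following tariff has no cycles.

**Definition 3 (Sequential Tariff).** Draw a uniformly random ordering $\sigma(1),\dots,\sigma(n)$ of the prosumers. In every period, set $z_0=0$ and
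$$z_k=\frac nk\sum_{j\le k}E_{\sigma(j)}x_{\sigma(j)},\qquad \pi_{\sigma(k)}=\nabla_{\sigma(k)}C(z_{k-1}). \tag{3}$$

The DSO treats the meters ranked ahead of a prosumer as a sample, scales that sample up, and applies the marginal-cost formula. The ranking affects only billing, so prosumers need not act in sequence.

**Theorem 1.** *Under the assumptions of Section II, the sequential tariff has the following properties, with price or audit feedback and for every $\gamma\in(0,1)$.*

1. *No prosumer can affect its own present or future prices. For every $\varepsilon>0$, an $\varepsilon$-equilibrium is obtained by solving single-agent control problems in rank order. If these problems have optimal policies, an exact equilibrium exists.*
2. *Every $\varepsilon$-equilibrium, $\varepsilon\ge0$, satisfies*
$$W\ge W^{\rm loc}-(2\ln n+4)\Delta-n\varepsilon .$$
3. *If the whole ordering is published, part 2 holds with $35n^{1/3}$ in place of $2\ln n+4$.*
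4. *Under any policies, revenue satisfies*
$$\mathbb E_\gamma\Big[\sum_i\pi_i\cdot x_i\Big]\ge\mathbb E_\gamma[C(x)-C(0)]-(\ln n+3)\Delta .$$

*Proof:* See appendix.

For 1000 equally rated prosumers on one bus, the equilibrium loss in part 2 is below 1.8% of the cost of losses at full load.

Several ingredients have precedents. Random priority [10] charges each user the marginal cost created by those ahead of it, without extrapolation, and overproduces. Pricing from a random sample of other agents is standard in auctions [11]. The recursion behind (3) is a Frank–Wolfe step. Our Lemma 2 adapts arguments of Agrawal and Devanur for random arrival orders [12] and for logarithmic rates with smooth objectives [13].

Here the iteration runs across the population, separately in each period and scenario, while the ordering stays fixed. The DSO thereby adjusts entire stochastic price processes using only current readings. Each prosumer optimizes against a process it cannot influence, which is why the guarantee covers all history-dependent equilibria.

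When the only common shocks are public, the guarantee extends to centralized dispatch.

**Corollary 1.** *Suppose $\omega$ consists of mutually independent processes $\omega_0,\dots,\omega_n$ and private uniform seeds. Suppose $C^t$ and $L^t$ depend only on $\omega_0$, and prosumer $i$'s loads and utilities depend on $\omega$ only through $(\omega_0,\omega_i)$. Let prosumer $i$ observe its seed and, at time $t$, $(\omega_0^t,\omega_i^t)$. Let $W^{\rm cen}$ be the supremum of welfare over controllers that causally observe all these processes and choose all actions. Then every equilibrium of the sequential tariff satisfies*
$$W\ge W^{\rm cen}-(2\ln n+5)\Delta .$$

*Proof:* See appendix.

## IV. LIMITS OF REAL-TIME PRICING

The sequential tariff prices early prosumers from small samples. A tariff with cycles could use every meter in every price. We show that, in the worst equilibrium, this extra information is of no use.

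Throughout this section the cost is fixed over time and reactive loads are zero. We take
$$C=c\cdot p+p^TMp,$$
where $M$ is the real-power block of $L$, and write $\pi_i$ for the real price.

Fix a set $\mathcal A$ of active prosumers; the others have no load. A *switch instance* gives each $i\in\mathcal A$ the loads $0,1,2$, with utilities $0,v_i,-K$. The constant $K$ exceeds twice the largest absolute price that the tariff charges on $\{0,1,2\}^{\mathcal A}$. Load 2 therefore always gives a negative payoff.

Restrict a rule to $\{0,1,2\}^{\mathcal A}$ and form its dependency graph. Call the strongly connected components *blocks*. For a block $\mathcal B$, let $\mathcal U$ be the set of its ancestors outside $\mathcal B$. For $i\in\mathcal B$, define the *threat price*
$$\bar\pi_i(p_{\mathcal U}):=\max_{p_{\mathcal B\setminus i}}\ \pi_i(p_i=1,\ p_{\mathcal B\setminus i},\ p_{\mathcal U}). \tag{4}$$
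Taking the blocks in topological order, define the profile
$$p_i^*:=\mathbb 1\{v_i>\bar\pi_i(p^*_{\mathcal U})\}. \tag{5}$$
This is an outcome of the acyclic rule $\bar\pi$. In particular, $p_i^*$ ignores the valuations of all other members of its block.

**Theorem 2 (Collapse of Cycles).** *Fix a tariff. Assume either audit feedback, or price feedback and a monotone tariff. For every switch instance and every $\eta>0$, the following holds for all $\gamma$ sufficiently close to one. There is an equilibrium in which, for every drawn rule, loads lie in $\{0,1\}^{\mathcal A}$ and equal $p^*$ in all but a discounted fraction $\eta$ of the periods.*

*Proof:* See appendix.

The proof uses minmax threats, as in the folk theorem [14], and contagious punishment, as in [15]. Those results do not apply directly, because prosumers have limited observations and some must be held exactly at their minmax payoffs. The proof handles this by building a schedule with rare rewards, one block at a time.

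We apply Theorem 2 to feeders on which many prosumers share a substantial trunk.

**Definition 4 (Coupled Feeder).** Let $d=\operatorname{tr}M/n>0$ and $\kappa\in(0,1]$. A feeder is $\kappa$-*coupled* if $M$ is entrywise nonnegative and some set $\mathcal A$ of at least $\kappa n$ prosumers satisfies $\kappa d\le M_{ij}\le d/\kappa$ for all $i,j\in\mathcal A$.

A single bus is $1$-coupled. A uniform line with resistive losses has $M_{ij}=r\min\{i,j\}$ and is $\frac12$-coupled, with $\mathcal A=\{i>n/2\}$.

For a tariff $T$, let $\operatorname{Loss}(T)$ be the supremum of $W^{\rm loc}-W$ over discount factors, devices with loads in $[0,2]\times\{0\}$, and equilibria. For these devices we take $\Delta=4\operatorname{tr}M$. On a $\kappa$-coupled feeder, the quadratic cost at full load lies between $\kappa^3n\Delta$ and $n\Delta$.

**Theorem 3.** *Consider a $\kappa$-coupled feeder. Assume either audit feedback, or price feedback and a monotone tariff $T$.*

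1. *Every such tariff satisfies*
$$\operatorname{Loss}(T)\ge\Big(\frac{\kappa^2}{216}\ln\Big(1+\frac{\kappa n}4\Big)-\frac1{16}\Big)\Delta .$$
2. *If $T$ is deterministic and $n\ge2/\kappa^3$, then*
$$\operatorname{Loss}(T)\ge\frac{\kappa^5}{128}\,n\Delta .$$

*Proof:* See appendix.

**Corollary 2.** *Fix $\kappa$ and consider $\kappa$-coupled feeders as $n\to\infty$. Among all tariffs under audit feedback, and among monotone tariffs under price feedback,*
$$\inf_T\operatorname{Loss}(T)=\Theta(\Delta\log n),\qquad \inf_{T\text{ deterministic}}\operatorname{Loss}(T)=\Theta(n\Delta).$$
*The sequential tariff attains the first order, and network-blind pricing attains the second.*

*Proof:* See appendix.

Compared with Proposition 1, feedback increases the best worst-case loss by a factor of order at least $\log n$ with randomization, and at least $n$ without it. The constants are not optimized, and the logarithmic lower bound is informative only for very large $n$.

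## V. CONCLUSION

Device-blind real-time pricing can remain nearly efficient when prosumers react to their prices. For smooth convex costs, one random ranking turns the market into a sequence of single-agent problems and bounds the loss of every equilibrium. On coupled feeders, this bound has the optimal order within the classes of Corollary 2, and randomization is necessary.

The lower bounds use noiseless instances and Nash equilibria whose threats need not be credible. They do not cover tariffs with memory, fresh noise, or side payments, nor nonmonotone tariffs under price feedback alone. The sequential tariff treats prosumers symmetrically only before the draw, can give early ranks volatile prices, and is not protected against one owner controlling several meters. Hard line limits also remain open.

## APPENDIX

### A. Auxiliary Results

In this subsection, $t$ and $\omega$ are fixed and $\delta=\sum_i\delta_i$. The first lemma is standard.

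**Lemma 1.** *For all $z,z',h$,*
$$|(\nabla C(z')-\nabla C(z))\cdot h|\le2\|z'-z\|\,\|h\|.$$

*Proof:* The function $\varphi(\xi)=C(\xi)-C(z)-\nabla C(z)\cdot(\xi-z)$ is nonnegative by convexity. Applying (1) twice gives, for every real $s$,
$$0\le\varphi(z'-sh)\le\|z'-z\|^2-s(\nabla C(z')-\nabla C(z))\cdot h+s^2\|h\|^2 .$$
The discriminant of the right side is therefore nonpositive. ∎

**Lemma 2.** *Let $\sigma$ be uniformly random. Let $x$ be any function of $\sigma$ and let $y$ be a fixed vector, with $\|E_ix_i\|^2\le\delta_i$ and $\|E_iy_i\|^2\le\delta_i$ for all $i$. With prices (3),*
$$\mathbb E_\sigma\Big[C(x)-C(y)-\sum_i\pi_i\cdot(x_i-y_i)\Big]\le\Lambda\delta \tag{6}$$
*holds with*

- *(a) $\Lambda=\ln n+3$, if $y=0$;*
- *(b) $\Lambda=2\ln n+4$, if each $x_{\sigma(k)}$ is determined by $\sigma(1),\dots,\sigma(k)$;*
- *(c) $\Lambda=35n^{1/3}$, in general.*

*Proof:* Put $X_k=nE_{\sigma(k)}x_{\sigma(k)}$ and $Y_k=nE_{\sigma(k)}y_{\sigma(k)}$. Then $z_k$ is the mean of $X_1,\dots,X_k$, and $z_n=x$. Since $\sigma(k)$ is uniform,
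$$\mathbb E\|X_k\|^2\le n\delta,\qquad \mathbb E\|Y_k\|^2\le n\delta,\qquad \mathbb EY_k=y. \tag{7}$$
Let $g_k=\nabla C(z_{k-1})$, and let $\ell_k(\xi)=C(z_{k-1})+g_k\cdot(\xi-z_{k-1})$ be the tangent plane. Then $\ell_k\le C$.

Since $z_k=z_{k-1}+(X_k-z_{k-1})/k$, inequality (1) gives
$$kC(z_k)-(k-1)C(z_{k-1})\le\ell_k(X_k)+\tfrac1k\|X_k-z_{k-1}\|^2. \tag{8}$$
For $k\ge2$, expanding the squares shows that
$$\frac{\|X_k-z_{k-1}\|^2}k=\frac{\|X_k\|^2}{k-1}+\|z_{k-1}\|^2-\frac k{k-1}\|z_k\|^2 .$$
Replace $k/(k-1)$ by $1$ and telescope. The last terms of (8) then sum to at most
$$2\|X_1\|^2+\sum_{k\ge2}\frac{\|X_k\|^2}{k-1},$$
whose mean is at most $n\delta(2+H_{n-1})\le n\delta(\ln n+3)$. Also,
$$\ell_k(X_k)-\ell_k(Y_k)=n\,\pi_{\sigma(k)}\cdot(x_{\sigma(k)}-y_{\sigma(k)}).$$
Summing (8) and dividing by $n$, the left side of (6) is at most
$$(\ln n+3)\delta+\Gamma,\qquad \Gamma:=\frac1n\sum_k\mathbb E\,\ell_k(Y_k)-C(y). \tag{9}$$

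*(a)* If $y=0$, then $\ell_k(Y_k)\le C(0)$, so $\Gamma\le0$.

For the other cases, let $V=\mathbb E\|Y_1-y\|^2\le n\delta$. The vectors $Y_k-y$ are exchangeable and sum to zero. Hence, for real coefficients $a_k$,
$$\mathbb E\Big\|\sum_ka_k(Y_k-y)\Big\|^2=\frac V{n-1}\Big(n\sum_ka_k^2-\Big(\sum_ka_k\Big)^2\Big). \tag{10}$$
Let $\bar Y_I$ be the mean of the $Y_k$ over a fixed set of ranks $I$. By (1), (7), and (10),
$$\mathbb E\,C(\bar Y_I)\le C(y)+n\delta/|I|. \tag{11}$$

*(b)* The affine function $\ell_k$ is determined by $\sigma(1),\dots,\sigma(k-1)$. Given these, the mean of $Y_k$ is $\bar Y_{\{k,\dots,n\}}$. Thus
$$\mathbb E\,\ell_k(Y_k)=\mathbb E\,\ell_k(\bar Y_{\{k,\dots,n\}})\le\mathbb E\,C(\bar Y_{\{k,\dots,n\}}).$$
For $k=1$ the right side is $C(y)$. Using (11) for $k\ge2$ gives $\Gamma\le H_{n-1}\delta\le(\ln n+1)\delta$.

*(c)* Partition the ranks into the intervals $I=\{k\le n:(b-1)^3<k\le b^3\}$, $b=1,2,\dots$. At most $2n^{1/3}$ of them are nonempty, and $|I|\le12k^{2/3}$ whenever $k\in I$. For $k\in I$, set
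$$S_k=\sum_{j\in I,\ j\le k}(Y_j-\bar Y_I).$$
Using $\ell_k(\bar Y_I)\le C(\bar Y_I)$ and summing by parts,
$$\sum_{k\in I}\ell_k(Y_k)\le|I|\,C(\bar Y_I)+\sum_{k\in I,\ k<\max I}(g_k-g_{k+1})\cdot S_k .$$
The coefficients of the $Y_j$ in $S_k$ sum to zero, and their squares sum to at most $|I|/4$. So (10) gives $\mathbb E\|S_k\|^2\le6n\delta k^{2/3}$. By (7), $\mathbb E\|z_k-z_{k-1}\|^2\le4n\delta/k^2$. Lemma 1 and the Cauchy–Schwarz inequality now yield
$$\mathbb E[(g_k-g_{k+1})\cdot S_k]\le10\,n\delta\,k^{-2/3}.$$
Together with (11) and $\sum_{k\le n}k^{-2/3}\le3n^{1/3}$, this gives $\Gamma\le32n^{1/3}\delta$. Finally, $\ln n+3\le3n^{1/3}$. ∎

### B. Omitted Proofs

#### 1) Proof of Proposition 1

*Part 1.* Let $(x,u)$ be the equilibrium loads and utilities, and let $(y,u')$ be those of any local profile. If prosumer $i$ alone switches to that profile, the other loads do not change. By Lemma 1, its bill becomes
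$$\nabla_iC\big(x+E_i(y_i-x_i)\big)\cdot y_i\le\nabla_iC(x)\cdot y_i+4\delta_i .$$
Summing the equilibrium conditions and using convexity,
$$\mathbb E_\gamma\Big[\sum_i(u_i'-u_i)\Big]\le\mathbb E_\gamma[\nabla C(x)\cdot(y-x)]+4\Delta\le\mathbb E_\gamma[C(y)-C(x)]+4\Delta .$$

*Part 2.* Let each device have load 0 with utility 0, or load 1 with utility $c+2rn$. If $s$ devices are on, each of them earns $2r(n-s)$, and welfare is $2rns-rs^2$. Thus $W^{\rm loc}=rn^2$.

Split the prosumers into $m$ equal groups that take turns being on. If the price ever differs from $c+2rn/m$, everyone stays on forever. That continuation is itself an equilibrium, with payoff zero.

Let $g=2rn(1-1/m)$. Any unilateral deviation changes the price, so it earns at most $g$ once and nothing afterwards. Compliance earns a discounted sum of at least $\gamma^{m-1}g/(1-\gamma^m)\ge g$. The profile is therefore an equilibrium, and $s=n/m$ gives the stated welfare. ∎

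#### 2) Proof of Theorem 1

Fix $\omega$. Every ancestor of $\sigma(k)$ has rank below $k$, and the disclosure to $\sigma(k)$ is determined by $\sigma(1),\dots,\sigma(k)$. By induction on $k$, the entire action sequence of $\sigma(k)$ is determined by these $k$ identities and their policies. In particular, its price process does not depend on its own policy.

To construct an $\varepsilon$-equilibrium, define a policy for each prosumer and each possible disclosure, by induction on the number of ancestors. An ancestor has strictly fewer ancestors, and its disclosure is contained in that of its descendant. Once the ancestors' policies are fixed, the prosumer's prices and feedback are fixed functions of $\omega$. Choose an $\varepsilon$-optimal policy for this single-agent problem, or an optimal one if it exists. This proves part 1.

Now let $(x,u)$ come from an $\varepsilon$-equilibrium, and let $(y,u')$ come from any local profile. If $i$ switches to its policy in that profile, it obtains $(y_i,u_i')$ at unchanged prices. Summing the equilibrium conditions,
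$$\mathbb E_\gamma\Big[\sum_i(u_i'-u_i)\Big]\le\mathbb E_\gamma\Big[\sum_i\pi_i\cdot(y_i-x_i)\Big]+n\varepsilon. \tag{12}$$
For each $t$ and $\omega$, the vector $y^t$ does not depend on $\sigma$, and $x^t$ satisfies the hypothesis of Lemma 2(b). Averaging (6) over $t$ and $\omega$ gives
$$\mathbb E_\gamma[C(x)-C(y)]\le\mathbb E_\gamma\Big[\sum_i\pi_i\cdot(x_i-y_i)\Big]+(2\ln n+4)\Delta .$$
Add this to (12) and take the supremum over local profiles to obtain part 2.

If $\sigma$ is published, a prosumer still cannot affect its own prices, so (12) remains valid. Lemma 2(c) then gives part 3. Part 4 is the average of Lemma 2(a). ∎

#### 3) Proof of Corollary 1

We use independent randomization, as in [16]. Fix a centralized controller with loads $y$. Let prosumer $i$ use its seed to simulate independent copies of $\omega_j$ for $j\notin\{0,i\}$. It runs the controller on these copies and the true $(\omega_0,\omega_i)$, and executes its own action. This is a local policy.

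Given $\omega_0$, the resulting loads $\tilde y_i$ are independent. Each prosumer's load and utility have the same conditional law as under the controller. Put $\bar y=\mathbb E[y\mid\omega_0]$. By (1), independence, and Jensen's inequality,
$$\mathbb E[C(\tilde y)\mid\omega_0]\le C(\bar y)+\sum_i\mathbb E\big[\|E_i(\tilde y_i-\bar y_i)\|^2\mid\omega_0\big]\le\mathbb E\Big[C(y)+\sum_i\delta_i\,\Big|\,\omega_0\Big].$$
Hence $W^{\rm loc}\ge W^{\rm cen}-\Delta$, and Theorem 1 applies. ∎

#### 4) Proof of Theorem 2

Fix a rule. We construct a periodic schedule and then threats that enforce it.

*Step 1: the schedule.* Process the blocks in topological order. Suppose a periodic schedule $p^t_{\mathcal U}$ is fixed upstream of block $\mathcal B$. For $i\in\mathcal B$, define
$$\beta_i^t=\mathbb 1\{v_i>\bar\pi_i(p^t_{\mathcal U})\},\qquad \underline U_i^t=\big(v_i-\bar\pi_i(p^t_{\mathcal U})\big)_+ .$$
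By (4), playing $\beta_i^t$ earns at least $\underline U_i^t$, whatever the rest of $\mathcal B$ does. Call the stage payoff minus $\underline U_i^t$ the *slack*.

We maintain a periodic $\{0,1\}$-valued schedule on $\mathcal B$ and a set $\mathcal R\subseteq\mathcal B$ such that:

- **(S1)** every $i\in\mathcal R$ has positive time-average slack;
- **(S2)** every $i\in\mathcal B\setminus\mathcal R$ plays $\beta_i^t$ at all times.

Start with the schedule $\beta$ and $\mathcal R=\emptyset$. Suppose some $i\in\mathcal B\setminus\mathcal R$ is not playing a one-shot best response at a time $t_1$. Since load 2 is never a best response, flipping its load between 0 and 1 strictly improves its payoff.

Let $P$ be a common period of the schedules on $\mathcal B\cup\mathcal U$. Flip the load of $i$ at all times $t\equiv t_1\pmod{NP}$, where $N\ge2n/\eta$ is an integer, and add $i$ to $\mathcal R$. Its slack is now positive at those times and nonnegative at all others. For large $N$, the earlier members of $\mathcal R$ keep positive average slack. Thus (S1) and (S2) are preserved.

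After at most $|\mathcal B|$ rounds we also have:

- **(S3)** every $i\in\mathcal B\setminus\mathcal R$ plays a one-shot best response at all times.

Make all choices by a fixed convention, such as taking the smallest valid $i$, $t_1$, $P$, and $N$. The schedule on $\mathcal B\cup\mathcal U$ then depends on the rule only through price functions disclosed to every member of $\mathcal B$.

Across all blocks there are at most $n$ rounds, so the flipped times form a periodic set of density at most $\eta/2$. At every other time, induction over the blocks shows that the loads equal $p^*$. For $\gamma$ near one, the flipped times have discounted weight at most $\eta$.

*Step 2: the threats.* Under audit feedback, a prosumer follows the schedule until it first sees another member $i$ of its block depart from it, with ties broken by index. From then on it plays its coordinate of a fixed maximizer in (4) for $\bar\pi_i(p^t_{\mathcal U})$, using the scheduled upstream loads.

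Under price feedback with a monotone rule, a prosumer follows the schedule until its own price differs from the scheduled value. It is then *alarmed* and plays 2 forever.

Suppose $i\in\mathcal B$ alone deviates, first at time $t_0$. The set $\mathcal U$ is closed under taking ancestors and excludes $i$, so its members stay on schedule. We claim that, from $t_0$ onward:

- **(P1)** in each period, $i$ earns at most its one-shot best-response payoff against the schedule;
- **(P2)** $i$ earns more than $\underline U_i^t$ in at most $n$ periods.

Under audit feedback, the others are on schedule at $t_0$. Afterwards $i$ earns at most $\underline U_i^t$, which is at most its best-response payoff against the schedule. Both claims follow.

Under price feedback, the other loads never fall below their scheduled values. The price that $i$ pays at load 1 can therefore only rise, which gives (P1).

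For (P2), only the load of $i$ is off schedule at $t_0$, so strict monotonicity alarms all its out-neighbors. Consider a later period in which $i$ earns more than $\underline U_i^t\ge0$. Its load must be 1. All loads are then at least their scheduled values, and alarmed loads are strictly larger. Every out-neighbor of an alarmed prosumer, other than $i$, is therefore alarmed by the end of that period.

Each member of $\mathcal B\setminus i$ is reached from $i$ by a simple path of length less than $n$. After fewer than $n$ such periods, all of them play 2. By monotonicity, the price of $i$ at load 1 is then $\bar\pi_i(p^t_{\mathcal U})$. This proves (P2).

*Step 3: incentives.* The instance and the opponents' policies are deterministic, so it suffices to consider deterministic deviations. If $i\notin\mathcal R$, then (S3) and (P1) rule out any gain.

If $i\in\mathcal R$, then (P2) bounds its discounted sum of slacks from $t_0$, after deviating, by a constant independent of $\gamma$ and $t_0$. Under compliance, (S1) and periodicity make that sum tend to $+\infty$ as $\gamma\to1$, uniformly in $t_0$.

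There are finitely many rules, so one threshold on $\gamma$ works for all of them. No prosumer can gain under any realized rule, and hence none can gain in expectation. ∎

#### 5) Proof of Theorem 3

Take $\mathcal A$ from Definition 4, let $m=|\mathcal A|$, and restrict $M$ and $c$ to $\mathcal A$. In a switch instance, the stage welfare of $p\in\{0,1\}^{\mathcal A}$ is
$$F_v(p)=(v-c)\cdot p-p^TMp .$$
Constant policies are local. Letting $\eta\to0$ in Theorem 2 therefore gives, for every $v$,
$$\operatorname{Loss}(T)\ge\max_{y\in\{0,1\}^{\mathcal A}}F_v(y)-\mathbb E_{\rm rule}\,F_v(p^*). \tag{13}$$
For each rule, list $\mathcal A$ in a topological order of its blocks. This order does not depend on $v$. By (5), each prosumer compares its valuation with a threshold determined by earlier valuations.

*Part 1.* We average (13) over random valuations and express the loss as a sum of squared price errors. Decompositions of this kind are familiar in online allocation [17].

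Let $w_i=\sum_{j\in\mathcal A}M_{ij}\ge\kappa^2nd$, and set $v_i=c_i+2w_i\nu_i$. Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, draw the $\nu_i$ independently:

- with probability $1/2$, $\nu_i$ is uniform on $(0,1)$;
- with probability $\theta/2$, $\nu_i=1$;
- with probability $(1-\theta)/2$, $\nu_i=0$.

Put $\rho=(1+\theta)/3$ and $y_i=\mathbb 1\{\nu_i>\rho\}$. Given $\theta$, the $y_i$ are independent with mean $(1-\rho)/2+\theta/2=\rho$. Completing the square,
$$F_v(p)=\sum_i2w_i(\nu_i-\rho)p_i+\rho^2\mathbf 1^TM\mathbf 1-(p-\rho\mathbf 1)^TM(p-\rho\mathbf 1).$$
The last quadratic form is nonnegative at $p^*$ and has mean at most $\frac14\sum_{i\in\mathcal A}M_{ii}\le nd/4$ at $y$. For each rule, it follows that
$$\mathbb E[F_v(y)-F_v(p^*)]\ge\sum_i2w_i\,\mathbb E[(\nu_i-\rho)(y_i-p_i^*)]-\frac{nd}4. \tag{14}$$

Let $i$ be the $k$th prosumer in the order. Then $p_i^*=\mathbb 1\{\nu_i>\tau_i\}$, where $\tau_i$ is a function of the $k-1$ earlier draws. Let $\tilde\tau_i$ be its projection onto $[0,1]$. The product $(\nu_i-\rho)(y_i-p_i^*)$ is always nonnegative. Conditioning on $\theta$ and the earlier draws, and keeping only the uniform component of $\nu_i$,
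$$\mathbb E[(\nu_i-\rho)(y_i-p_i^*)]\ge\tfrac14\mathbb E(\tilde\tau_i-\rho)^2=\tfrac1{36}\mathbb E(3\tilde\tau_i-1-\theta)^2. \tag{15}$$

Only earlier draws equal to 0 or 1 carry information about $\theta$. Their number $J$ is independent of $\theta$ and has mean $(k-1)/2$. Given $J$, the number $s$ of ones is uniform on $\{0,\dots,J\}$, and the posterior of $\theta$ is $\operatorname{Beta}(s+1,J-s+1)$. The mean posterior variance is
$$\frac1{J+1}\sum_{s=0}^J\frac{(s+1)(J-s+1)}{(J+2)^2(J+3)}=\frac1{6(J+2)} .$$
By Jensen's inequality, every estimator of $\theta$ from the earlier draws has mean squared error at least $1/(3(k+3))$. Substituting into (15) and (14),
$$\mathbb E[F_v(y)-F_v(p^*)]\ge\frac{\kappa^2nd}{54}\sum_{k=1}^m\frac1{k+3}-\frac{nd}4\ge\frac{\kappa^2nd}{54}\ln\Big(1+\frac{\kappa n}4\Big)-\frac{nd}4 .$$
Average over rules, apply (13), and use $\Delta=4nd$.

*Part 2.* There is now a single order. Let $\mathcal F$ consist of its first $a=\lfloor\kappa^2m/2\rfloor$ prosumers. Since $n\ge2/\kappa^3$, we have $a\ge\kappa^2m/4$. Let $Q=M_{\mathcal F\mathcal F}$, and for $i\in\mathcal F$ set
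$$g_i=2\sum_{j\in\mathcal A\setminus\mathcal F}M_{ij}\ge\kappa dm,\qquad v_i=c_i+(Q\mathbf 1)_i+g_i/2 .$$
Consider two instances. In the first, the remaining valuations are so low that those prosumers are all off in $p^*$. In the second, they are so high that all are on. The vector $\xi=p^*_{\mathcal F}$ is the same in both.

With the remaining loads held fixed, the two welfare functions on $\mathcal F$ are, up to constants,
$$F_\pm(\xi)=(Q\mathbf 1\pm g/2)\cdot\xi-\xi^TQ\xi .$$
Compare $\xi$ with $\mathbf 1$ in the first instance and with $\mathbf 0$ in the second. The two losses sum to at least
$$\tfrac12g\cdot\mathbf 1-2\xi^TQ\mathbf 1+2\xi^TQ\xi\ \ge\ \tfrac12g\cdot\mathbf 1-\tfrac12\mathbf 1^TQ\mathbf 1\ \ge\ \frac{a\kappa dm}2-\frac{a^2d}{2\kappa}\ \ge\ \frac{a\kappa dm}4 .$$
The first inequality uses $Q\succeq0$. By (13),
$$\operatorname{Loss}(T)\ge\frac{a\kappa dm}8\ge\frac{\kappa^5dn^2}{32}=\frac{\kappa^5n\Delta}{128}.\qquad∎$$

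#### 6) Proof of Corollary 2

The lower bounds are Theorem 3. Since $M$ is entrywise nonnegative, the sequential tariff is monotone, and Theorem 1 bounds its loss by $(2\ln n+4)\Delta$.

Network-blind pricing is deterministic and monotone. Under it, each prosumer maximizes $\mathbb E_\gamma[u_i-c_ip_i]$. The omitted cost satisfies $0\le p^TMp\le n\sum_iM_{ii}p_i^2\le n\Delta$, so every equilibrium loses at most $n\Delta$. ∎
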